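# Online Bandit Learning with Non-convex Ridge Losses: The Exact Dimension Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online bandit learning on the unit ball of $\mathbb R^d$ with losses $f(u_t^\top x)$, where the link $f$ may be non-convex and the unit vectors $u_t$ may change arbitrarily. For every Lipschitz link that is smooth near the origin, we determine how the number of rounds needed to reach a small fixed average regret grows with $d$. Let $\kappa$ be the least $k\ge2$ such that either $k$ is even and $f^{(k)}(0)\ne0$, or the Taylor polynomial of degree $k$ lies below $f$. Unless $f$ is minimized at $0$, the answer against an oblivious adversary is $d^{\kappa+o(1)}$. Against an adaptive adversary it is $\Theta(d^{\kappa+1})$ for non-convex links and $\Theta(d^2)$ for convex ones. If no such $k$ exists, no fixed power of $d$ suffices. In particular, nonzero curvature at the single point $0$ allows efficient learning against an oblivious adversary in $d^{2+o(1)}$ rounds, the same exponent as for linear losses.

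## Introduction

A bandit learner sees the cost of its own decision and nothing else. Convexity makes this feedback sufficient for learning in a number of rounds polynomial in the dimension. For general Lipschitz losses, exponentially many rounds are needed. Many losses used in classification lie between these cases: they are non-convex, but they depend on the decision through one inner product.

Zhang, Yang, Jin, and Zhou (2015) proposed to study such losses under the following protocol. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$.

- In round $t$ the learner picks $x_t\in\mathbb B$ while the adversary picks a unit vector $u_t$.
- The learner observes only a number $c_t\in[-1,1]$ whose mean, given everything that precedes it, is $f(u_t^\top x_t)$.

An *oblivious* adversary fixes $u_1,\dots,u_T$ in advance. An *adaptive* adversary may use past actions and feedback. Performance is measured by
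$$\text{regret}=\sum_{t=1}^Tf(u_t^\top x_t)-\min_{x\in\mathbb B}\sum_{t=1}^Tf(u_t^\top x).$$

For non-increasing links with a non-negligible linear component, Zhang et al. proved a bound $\widetilde O(\mathrm{poly}(d)T^{2/3}+\sqrt{TV_T})$, where $V_T$ is the variation of the targets $u_t$. If the targets are labeled examples from a fixed distribution, then $V_T=\Theta(T)$ and the bound is vacuous. They left three questions open: when Hannan consistency is possible, what the lower bound is, and what happens against an adaptive adversary.

For fixed $d$, discretization already gives consistency, so the substance of these questions is the dependence on $d$. Let $N_{\rm ob}(d,\epsilon)$ be the least $N$ such that, for every $T\ge N$, some learner has expected regret at most $\epsilon T$ against all oblivious adversaries. Define $N_{\rm ad}(d,\epsilon)$ likewise for adaptive adversaries. We determine the growth of both, with no assumption on the variation.

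A *link* is an $L$-Lipschitz function $f:[-1,1]\to[-\frac12,\frac12]$ that is $C^\infty$ near $0$ and has $\min f<f(0)$. Without the last condition, the action $0$ has no regret. Monotonicity is not required. Let $P_k$ be the Taylor polynomial of $f$ at $0$ of degree $k$. The *order* $\kappa$ of $f$ is the least $k\ge2$ satisfying one of the following, or $\infty$ if there is none:

- **(C)** $k$ is even and $f^{(k)}(0)\ne0$;
- **(S)** $P_k\le f$ on $[-1,1]$.

For every sufficiently small fixed $\epsilon$, we prove the following.

| Link | $N_{\rm ob}$ | $N_{\rm ad}$ |
|---|---|---|
| convex (then $\kappa=2$) | $\Theta(d^2)$ | $\Theta(d^2)$ |
| non-convex, $\kappa<\infty$ | $d^{\kappa+o(1)}$ | $\Theta(d^{\kappa+1})$ |

If $\kappa=\infty$, then for every $k$ there is an $\epsilon$ with $N_{\rm ob}=\Omega(d^k)$. The convex row is essentially classical and is included for comparison.

Parity matters for a simple reason. By mixing targets, the adversary can cancel the average of $(u_t^\top z)^k$ for odd $k$. For even $k$ this average is small only if the direction $z$ hardly affects the losses.

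## Related Work

### Online Convex Optimization

Flaxman, Kalai, and McMahan (2005) obtain regret $O(\sqrt d\,T^{3/4})$ for convex Lipschitz losses on the ball, which corresponds to $O(d^2)$ rounds. Bubeck, Lee, and Eldan (2017) obtain $\widetilde O(\mathrm{poly}(d)\sqrt T)$ by running exponential weights on a surrogate loss that depends on the learner's own distribution. Our first algorithm borrows that principle. Bakhtiari et al. (2026) improve the rate to $d^{3/2}\sqrt T$. Lattimore (2021) treats convex ridge losses with a fixed direction.

### Online Non-convex Optimization

For a *fixed* target and the link $z^p$, about $d^p$ rounds are necessary and sufficient (Huang et al. 2021; Lattimore and Hao 2021; Rajaraman et al. 2023). Our second algorithm extends the noisy power iteration of Huang et al. to changing targets. Rajaraman et al. also treat general monotone links, and show that certain algorithms lose a further factor $d$. We show that an adaptive adversary forces this loss on every algorithm. In offline learning, the analogous invariant is the information exponent (Ben Arous, Gheissari, and Jagannath 2021).

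For *changing* targets, polynomial links reduce to linear bandits. The quadratic link with exact feedback is bandit PCA (Kotłowski and Neu 2019). Blanchard, Ostrovskii, and Saha (2026) determine its minimax regret, using an adaptive adversary in the lower bound. The closest classification to ours is by Chen, Han, and Wang (2021), for combinatorial actions. There the polynomial degree of the link is decisive, and every non-polynomial link is as hard as an unstructured problem. Like them, we find hard instances by duality. Other tractable non-convex classes rest on hidden convexity (Hazan and Kale 2012; Barakat et al. 2026).

For abstract classes, Foster et al. (2022) give upper and lower bounds that differ by the logarithm of the number of actions, which is of order $d$ here. Hanneke and Wang (2026) show that qualitative learnability is the same for the two adversaries.

We also use ideas from other areas:

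- hiding a direction by matching moments (Diakonikolas, Kane, and Stewart 2017);
- finding the relevant subspace of a positive mixture from second moments (Diakonikolas et al. 2020);
- treating all possible runs of a mistake-bounded algorithm as experts (Ben-David, Pál, and Shalev-Shwartz 2009);
- encoding a vector by random signs (Plan and Vershynin 2013).

## Algorithms for Online Bandit Learning

Throughout, $\|\cdot\|$ is the Euclidean norm and $\epsilon<1/4$. Asymptotic notation refers to $d\to\infty$. Constants may depend on $f$, $\epsilon$ and other fixed parameters, but not on $d$, $T$ or the targets.

### The Algorithms

We set $k=\kappa$, except that Algorithm 1 uses $k=1$ for a convex link. Both algorithms share three ingredients.

**Smoothing.** Extend $f$ to $\mathbb R$ by constants. For $\tau<1/4$, let $\beta$ have a smooth density supported in $[1-2\tau,1-\tau]$, and put
$$\Psi(z,\zeta)=\mathrm E f\big(\beta z+\sqrt{1-\beta^2}\,\zeta\big),\qquad \tilde f(z)=\Psi(z,0).$$

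**Proposition 1.** *$\Psi$ is $C^\infty$ on a neighborhood of $\mathbb R\times\{0\}$, and every derivative of $\tilde f$ is bounded. On $[-1,1]$ we have $|\tilde f-f|\le2L\tau$. Each of (C), (S) and convexity passes from $f$ to $\tilde f$.*

Submitting $\beta x$ in place of $x$ simulates the link $\tilde f$, and is feasible whenever $\|x\|\le1+\tau$. We take $\tau=\epsilon$, which costs at most $2L\epsilon T$ in expected regret. *In the algorithms and their analysis we therefore write $f$ for $\tilde f$ and allow actions of norm $1+\epsilon$.*

**A substitute for the gradient inequality.** The next statement plays the role of $f(b+a)\ge f(b)+f'(b)a$.

**Proposition 2.** *There are finitely many triples $(\lambda_i,j_i,s_i)\in\mathbb R\times\{1,\dots,k\}\times[-1,1]$, $i=1,\dots,m$, such that, whenever $b,b+a\in[-1,1]$,*
$$f(b+a)\ge f(b)+\psi(b,a)-\epsilon,\qquad \psi(b,a):=\sum_{i=1}^m\lambda_if^{(j_i)}(s_ib)\,a^{j_i}.\tag{1}$$

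**Probes.** Let $\sigma=\epsilon/(4\sqrt d)$. To *probe* a point $x$ with $\|x\|\le1+\epsilon/2$, draw $g\sim\mathcal N(0,I_d)$. If $\|g\|\le2\sqrt d$, submit $x+\sigma g$ and set $\bar c=c_t$. Otherwise submit $0$ and set $\bar c=0$.

Let $\mathrm{He}_j$ be the probabilists' Hermite polynomial. Put $H_j(g,z)=\|z\|^j\mathrm{He}_j(g^\top z/\|z\|)$, which is a polynomial in $z$. Let $f_\sigma$ be the convolution of $f$ with $\mathcal N(0,\sigma^2)$, so that $f_\sigma^{(j)}=f^{(j)}+O(\sigma)$ uniformly. For $0\le j\le k$,
$$\mathrm E\big[\bar c\,\sigma^{-j}H_j(g,z)\big]=f_\sigma^{(j)}(u_t^\top x)(u_t^\top z)^j+O(e^{-d/5}\|z\|^j).\tag{2}$$
The main term is Gaussian integration by parts. The error follows from $\Pr(\|g\|>2\sqrt d)\le e^{-d/2}$ and the Cauchy–Schwarz inequality.

**Adaptive adversaries.** Choose $\Lambda\ge1$ with $|\psi(b,a)|\le\Lambda|a|$ for $|b|\le1$ and $|a|\le2$. Put $\delta=\epsilon/\Lambda$ and $(\lambda_0,j_0,s_0)=(1,0,1)$. Algorithm 1 keeps weights on the whole ball, but exploits only in their principal subspace. All nets below have minimal size.

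> **Algorithm 1**
>
> **Input:** an $\epsilon$-net $\mathcal X$ of $\mathbb B$ and a step size $\eta$. For $t=1,\dots,T$:
>
> 1. Let $q_t(x)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(x))$ be a distribution on $\mathcal X$.
> 2. Let $S_t$ be spanned by the eigenvectors of $\sum_xq_t(x)xx^\top$ with eigenvalue above $\delta^2$. Let $Y_t$ be a $\delta$-net of $S_t\cap\mathbb B$, and $y_t(x)$ a point of $Y_t$ nearest to the projection of $x$ onto $S_t$.
> 3. With probability $1-\epsilon$, draw $x\sim q_t$, submit $y_t(x)$, and set $\hat\ell_t=0$.
> 4. Otherwise draw $(y,i)$ uniformly from $Y_t\times\{0,\dots,m\}$, probe $s_iy$, and set
> $$\hat\ell_t(x)=\epsilon^{-1}(m+1)|Y_t|\,\mathbf 1\{y_t(x)=y\}\,\lambda_i\,\bar c\,\sigma^{-j_i}H_{j_i}(g,x-y).$$

**Oblivious adversaries.** Algorithm 1 pays a factor $\log|\mathcal X|=\Theta(d)$. To avoid it, we replace $\mathcal X$ by $d^{o(1)}$ short programs. For a set of rounds $J$, a point $y\in\mathbb B$ and $1\le j\le k$, define
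$$W_{J,y,j}(z)=\frac1{|J|}\sum_{t\in J}f^{(j)}(u_t^\top y)(u_t^\top z)^{j-1}u_t.$$

Fix an integer $G\ge1$. The analysis supplies an integer $Q$ and a finite set $\mathcal A\subset\mathbb R$, depending only on $f,\epsilon,G$. Cut the horizon into $Q$ equal *cells*, ignoring fewer than $Q$ rounds. An *interval* is a union of consecutive cells.

A *program* has at most $Q$ instructions. Each creates a vector with a *grade* in $\{0,\dots,G\}$, which records how accurately the learner will know it.

- **Guess** any vector of norm at most $Q$. It has grade $0$ and is available from the start.
- **Combine** available vectors linearly, with coefficients in $\mathcal A$. The result has the least grade among the inputs. The empty combination $0$ has grade $G$. A result of grade $G$ may also be projected onto $\mathbb B$.
- **Measure** $W_{J,y,j}(z)$, where $y\in\mathbb B$ has grade $G$ and both $y$ and $z$ are available before the interval $J$ starts. The result is available when $J$ ends. Its grade is $\min\{G,\mathrm{grade}(z)+1\}$.

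For each cell, the program also *recommends* a vector in $\mathbb B$ of grade $G$ that is available before that cell.

The learner keeps an approximation $\hat w$ of each vector $w$. Let $M=\lceil\sqrt{\log d}\rceil$, and draw $v_1,\dots,v_M\sim\mathcal N(0,I_d)$ independently at the start. A *code* consists of signs $\chi_1,\dots,\chi_M$ and a number $r\in\{0,\frac1M,\dots,Q\}$. It represents the vector
$$\hat w=\frac{r\sqrt{\pi/2}}M\sum_{i=1}^M\chi_iv_i.$$
The *true code* of $w$ has $\chi_i=\mathrm{sign}(v_i^\top w)$ and $r$ equal to $\|w\|$ rounded down. A *candidate* is a program whose guesses are replaced by codes. There are $K=2^{O(M)}=d^{o(1)}$ candidates.

Combinations are applied to the approximations. Approximations of recommendations, and of the points $y$ in measurements, are projected onto $\mathbb B$ before use.

> **Algorithm 2**
>
> Start Exp3 (Auer et al. 2002) with the candidates as arms. Initialize the output of every measurement to $0$. For $t=1,\dots,T$:
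>
> 1. With probability $1-\epsilon$, let Exp3 choose a candidate, submit its current recommendation, and return $c_t$ to Exp3.
> 2. Otherwise choose uniformly a candidate and one of its $Q$ instruction slots. Unless the slot holds a measurement $W_{J,y,j}(z)$ with $t\in J$, submit $0$.
> 3. If it does, let $h=\epsilon/(2k(\|\hat z\|+\log d))$. Draw $l$ uniformly from $\{0,\dots,j-1\}$, probe $\hat y+lh\hat z$, and add $X_t/|J|$ to the output, where
> $$X_t=\frac{KQ}{\epsilon}\,j\,(-1)^{j-1-l}\binom{j-1}{l}h^{1-j}\sigma^{-1}\bar c\,g.$$

Algorithm 2 uses $d^{1+o(1)}$ memory and time per round.

### The Main Results

**Theorem 1.** *If $\kappa<\infty$, then $N_{\rm ad}(d,\epsilon)=O(d^{\kappa+1})$ for every $\epsilon>0$. If $f$ is convex, then $N_{\rm ad}(d,\epsilon)=O(d^2)$.*

**Theorem 2.** *If $\kappa<\infty$, then $N_{\rm ob}(d,\epsilon)\le d^{\kappa+o(1)}$ for every $\epsilon>0$.*

Both exponents are optimal for each individual link, even when the learner knows it.

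**Theorem 3.** *Let $k$ be an integer with $2\le k\le\kappa$. For all sufficiently small $\epsilon$:*

1. *$N_{\rm ob}(d,\epsilon)=\Omega(d^k)$.*
2. *If $f$ is not convex, then $N_{\rm ad}(d,\epsilon)=\Omega(d^{k+1})$.*
3. *If $f$ is affine near $0$ and $P_1\not\le f$, then $N_{\rm ob}(d,\epsilon)\ge e^{\Omega(d)}$.*

Since $N_{\rm ob}\le N_{\rm ad}$, these theorems give the table in the introduction. Among links of finite order, adaptivity therefore costs a factor $d^{1+o(1)}$ exactly when the link is non-convex. The following examples are non-increasing, and are understood up to rescaling of their values.

- The link $-z-z^k/k$ has order $k$, so every integer exponent $k\ge2$ occurs. For even $k$, the similar link $-z+z^k/k$ is convex and needs only $d^2$ rounds.
- The sigmoid $1/(1+e^{z-s})$ has order $2$ for every offset $s\ne0$. At $s=0$ it has infinite order, as does every non-polynomial link for which $f-f(0)$ is odd.
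- The ramp loss $1-\max\{z,s\}$ with $-1<s<0$ needs $e^{\Theta(d)}$ rounds. Discretization is therefore optimal up to the constant in the exponent.

Zhang et al. also allow the link to be unknown and to change. Condition (C) covers this setting.

**Theorem 4.** *Fix an even $k\ge2$ and $L,A,r,\gamma>0$. Let the adversary also choose unknown $L$-Lipschitz functions $f_t:[-1,1]\to[-\frac12,\frac12]$ whose first $k+1$ derivatives are bounded by $A$ on $[-r,r]$. Suppose that $f_t^{(k)}(0)\ge\gamma$ for all $t$. Then $N_{\rm ad}=O(d^{k+1})$ and $N_{\rm ob}\le d^{k+o(1)}$. The same holds if $f_t^{(k)}(0)\le-\gamma$ for all $t$.*

We have not optimized the dependence on $\epsilon$, and our constants are large. They cannot be polynomial in $1/\epsilon$ in general: a regret bound $\mathrm{poly}(d)T^{1-c}$ can fail even at order two.

**Proposition 3.** *Let $f(z)=\frac14\min\{(1-z)^2,\frac32\}$. For large $d$ and $T\le e^{d/100}$, an oblivious adversary can force expected regret $T/(32d)$.*

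## Analysis

For the upper bounds it suffices to prove expected regret $C(1+L)\epsilon T$ with an absolute constant $C$, and then rescale $\epsilon$. We assume throughout that $d$ is large.

### Proof of Theorem 1

Let $\mathrm E_t$ condition on the past and on $u_t$, and put $\ell_t=\mathrm E_t\hat\ell_t$. For $x\in\mathcal X$, write $b_x=u_t^\top y_t(x)$ and $a_x=u_t^\top(x-y_t(x))$. By (2),
$$|\ell_t(x)-f(b_x)-\psi(b_x,a_x)|\le\epsilon .$$
Hence (1) gives
$$\ell_t(x)\le f(u_t^\top x)+2\epsilon.\tag{3}$$

On $S_t^\perp$, the second moment matrix of $q_t$ has norm at most $\delta^2$. Rounding to $Y_t$ moves a point of $S_t\cap\mathbb B$ by at most $\delta$. Thus $\sum_xq_t(x)|a_x|\le2\delta$, and so $\sum_xq_t(x)|\psi(b_x,a_x)|\le2\epsilon$. Exploration costs at most $\epsilon$ per round. Therefore
$$\mathrm E_tf(u_t^\top x_t)\le\sum_xq_t(x)f(b_x)+\epsilon\le\langle q_t,\ell_t\rangle+4\epsilon.\tag{4}$$

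The second moment matrix has trace at most $1$, so $\dim S_t\le\delta^{-2}$ and $|Y_t|\le(3/\delta)^{1/\delta^2}=O(1)$. For $\|z\|\le2$ we have $\mathrm EH_j(g,z)^2=O(1)$. We also have $|H_j(g,z)|=O(d^{j/2})$ whenever $\bar c\ne0$. Consequently, for a constant $C_0$,
$$|\hat\ell_t(x)|\le C_0d^k,\qquad \mathrm E_t\hat\ell_t(x)^2\le C_0d^k.$$

Take $\eta=\epsilon/(C_0d^k)$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the usual potential argument for exponential weights gives
$$\mathrm E\sum_t\langle q_t,\ell_t\rangle\le\mathrm E\min_x\sum_t\hat\ell_t(x)+\frac{\log|\mathcal X|}\eta+\epsilon T.$$
The same inequality gives $\mathrm E_t\exp(\eta(\hat\ell_t(x)-\ell_t(x)))\le e^{\eta\epsilon}$. Iterating over $t$, summing over $x$ and applying Jensen's inequality yields
$$\mathrm E\max_x\sum_t(\hat\ell_t(x)-\ell_t(x))\le\frac{\log|\mathcal X|}\eta+\epsilon T.$$
Combining these bounds with (3), (4) and $\log|\mathcal X|\le d\log(3/\epsilon)$, we obtain
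$$\mathrm E[\text{regret}]\le(8+L)\epsilon T+O(d^{k+1}).\qquad\square$$

### Proof of Theorem 2

Fix the targets, put $\alpha=1/(2G)$, and let $T\ge d^{k+4\alpha}$. Write $\|X\|_{L^p}=(\mathrm E\|X\|^p)^{1/p}$. The first lemma says that the learner follows a program accurately.

**Lemma 1.** *Fix a program, which may depend on the targets. In the candidate with the true codes, every vector $w$ of grade at least $i$ satisfies, for each $p\ge2$,*
$$\sup_{\|e\|=1}\|e^\top(\hat w-w)\|_{L^p}=o(1),\qquad\|\hat w-w\|_{L^p}=o(d^{1/2-i\alpha}).\tag{5}$$
*In particular, vectors of grade $G$ are known with error $o(1)$ in norm.*

The second lemma says that a program can approximate $W_{J,y,j}(z)$ at any grade, even if it does not hold $z$. Call a construction *bounded* if the following can be fixed independently of $d$, $T$, the targets, $y$ and $z$: a bound on the number of instructions, a bound on the norms of guesses, a finite set of coefficients, and the number of equal parts into which $J$ is cut.

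**Lemma 2.** *Fix $0\le i\le G$, $R\ge1$ and $\nu>0$. Let $y\in\mathbb B$ have grade $G$ and be available before $J$. For every $j\le k$ and every $z$ with $\|z\|\le R$, a bounded construction produces, by the end of $J$, a vector of grade at least $i$ within $\nu$ of $W_{J,y,j}(z)$.*

We will twice use the perceptron step. If $\|w\|\le A$ and $|w^\top(z-z')|\ge\gamma$, then for one choice of sign,
$$\|z-(z'\pm\gamma A^{-2}w)\|^2\le\|z-z'\|^2-\gamma^2/A^2.\tag{6}$$

Let $x^*$ be the best fixed action, and put $\gamma=\epsilon/(2\sum_{i\ge1}|\lambda_i|)$. Split the horizon into equal blocks $J_1,\dots,J_n$. We build a program that recommends $y_l$ during $J_l$, starting from $y_1=0$ and maintaining $\|x^*-y_l\|\le1$.

Call $J_l$ *bad* if the average of $f(u_t^\top y_l)-f(u_t^\top x^*)$ over it exceeds $2\epsilon$. If it is not bad, set $y_{l+1}=y_l$. Otherwise let $z=x^*-y_l$. By (1), the block average of $\psi(u_t^\top y_l,u_t^\top z)$ is below $-\epsilon$. Hence, for some $i$,
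$$|W_{J_l,s_iy_l,j_i}(z)^\top z|\ge2\gamma.$$
Lemma 2, with accuracy $\gamma$, supplies a vector $w$ of grade $G$ with $|w^\top z|\ge\gamma$ and
$$\|w\|\le A:=\gamma+\max_{j\le k}\sup|f^{(j)}|.$$
Let $y_{l+1}$ be the projection of $y_l\pm\gamma A^{-2}w$ onto $\mathbb B$, with the sign given by (6).

There are at most $A^2/\gamma^2$ bad blocks. With $n=\lceil A^2/(\gamma^2\epsilon)\rceil$, the recommendations therefore have regret at most $3\epsilon T$. The whole construction is bounded, which determines $Q$ and $\mathcal A$.

By Lemma 1, the candidate with the true codes has expected regret at most $3\epsilon T+o(T)$. Given $v_1,\dots,v_M$, it is a fixed arm. On its own rounds, Exp3 has expected regret $O(\sqrt{TK\log K})=o(T)$ against any fixed arm, even when losses depend on the past. The other rounds add at most $\epsilon T$. The total is $4\epsilon T+o(T)$, and $\alpha$ is arbitrarily small. $\square$

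### Proof of Lemma 1

We use induction over the instructions. There are at most $Q$ of them, so all exact vectors have norm $O(1)$. Minkowski's inequality gives, for $p\ge2$,
$$\|X\|_{L^p}\le\sqrt d\,\sup_{\|e\|=1}\|e^\top X\|_{L^p}.\tag{7}$$

*Guesses.* The guess $0$ is represented exactly. For $w\ne0$, the vectors $\sqrt{\pi/2}\,\mathrm{sign}(v_i^\top w)v_i$ are independent with mean $w/\|w\|$. Their projections on a unit vector have bounded moments. The first quantity in (5) is thus $O(M^{-1/2})$, and (7) bounds the second.

*Combinations.* Use the triangle inequality. Projection is applied only at grade $G$, and it does not increase distances.

*Measurements.* Suppose that $z$ has grade at least $i$, where $i<G$. Set $X_t=0$ in rounds not assigned to this measurement, so that $\hat w=|J|^{-1}\sum_{t\in J}X_t$. The conditioning in $\mathrm E_t$ includes $v_1,\dots,v_M$, and hence the identity of the candidate. By induction,
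$$\|h^{1-j}\|_{L^p}\le d^{(k-1)(1/2-i\alpha)+o(1)}.\tag{8}$$

Put $a=u_t^\top\hat z$. By (2) for first derivatives and the mean value theorem for finite differences,
$$\mathrm E_tX_t=f_\sigma^{(j)}(b')\,a^{j-1}u_t+O(h^{1-j}e^{-d/5}),\qquad|b'-u_t^\top\hat y|\le kh|a|.$$
Since $u_t$ is a fixed vector, (5) gives $a-u_t^\top z\to0$ in every $L^p$. This step needs the adversary to be oblivious. Also $\hat y-y\to0$ in every $L^p$, $h\le1/\log d$, and $\sigma\to0$. Hölder's inequality and (8) now give
$$\Big\||J|^{-1}\sum_{t\in J}\mathrm E_tX_t-W_{J,y,j}(z)\Big\|_{L^p}=o(1).$$

For a unit vector $e$, the definition of $X_t$, the bound (8) and $k\ge2$ give
$$\|e^\top X_t\|_{L^p}\le d^{1/2+(k-1)(1/2-i\alpha)+o(1)}\le d^{k/2-i\alpha+o(1)}.$$
For martingale differences $D_t$ and $p\ge2$, Burkholder's inequality gives $\|\sum_tD_t\|_{L^p}\le C_p(\sum_t\|D_t\|_{L^p}^2)^{1/2}$. Since $|J|=\Omega(d^{k+4\alpha})$,
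$$\Big\||J|^{-1}\sum_{t\in J}e^\top(X_t-\mathrm E_tX_t)\Big\|_{L^p}\le d^{-(i+2)\alpha+o(1)}.$$
Together with (7) and $(i+1)\alpha\le1/2$, this proves (5) at grade $i+1$. $\square$

### Proof of Lemma 2

For $i=0$, guess the required vector. Now assume the lemma at grade $i<G$, for all radii and accuracies.

Split $J$ into equal blocks $J_1,\dots,J_n$ and write $W_l=W_{J_l,y,j}$. Then $W_l=\nabla\Phi_l$ for a polynomial $\Phi_l$ of degree at most $k$. Put
$$\gamma=\frac{\nu}{4k},\qquad A=\gamma+(2R+1)^{k-1}\max_{j\le k}\sup|f^{(j)}|.$$
We build vectors $z_l$ of grade at least $i$, available before $J_l$, with $z_1=0$ and $\|z-z_l\|\le R$. During $J_l$ we measure $W_l(z_l)$, which has grade at least $i+1$.

If $\|W_l(z)-W_l(z_l)\|\le\nu/2$, set $z_{l+1}=z_l$. Otherwise call the block bad and consider
$$D(e)=\Phi_l(z+e)-\Phi_l(z_l+e),$$
which has $\|\nabla D(0)\|>\nu/2$. Bernstein's inequality states that $|p'(0)|\le k\max_{[-1,1]}|p|$ for polynomials of degree at most $k$. Applied along $\nabla D(0)$, it gives $e\in\mathbb B$ with $|D(e)|\ge2\gamma$. By the mean value theorem, some $z'$ between $z_l+e$ and $z+e$ satisfies
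$$|W_l(z')^\top(z-z_l)|\ge2\gamma,\qquad\|z'\|\le2R+1.$$

Apply the induction hypothesis on $J_l$ to $z'$, with accuracy $\gamma/R$. It produces $w$ of grade at least $i$ with $\|w\|\le A$ and $|w^\top(z-z_l)|\ge\gamma$. Set $z_{l+1}=z_l\pm\gamma A^{-2}w$ as in (6).

There are at most $R^2A^2/\gamma^2$ bad blocks. Since $W_{J,y,j}(z)$ is the average of the $W_l(z)$,
$$\Big\|\frac1n\sum_lW_l(z_l)-W_{J,y,j}(z)\Big\|\le\frac\nu2+\frac{2R^2A^3}{\gamma^2n}.$$
A sufficiently large constant $n$ makes this at most $\nu$. $\square$

### Proof of Theorem 3

Here $f$ is again the original link. Let $n=\lfloor(d-1)/2\rfloor$. Reserve a coordinate vector $e_0$ and two further disjoint blocks of $n$ coordinates. Let $\theta$ and $\xi$ be uniform on $\{\pm n^{-1/2}\}^n$, supported on the first and second block respectively.

An *instance* is a random pair $(a,b)$ with $a^2+b^2\le1$, together with numbers $s_0,r_0$ with $s_0^2+r_0^2\le1$. It does not depend on $d$. Taking $(a,b)$, $\theta$ and $\xi$ independent, define the unit vector and mean loss
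$$U_\theta=be_0+a\theta+\sqrt{1-a^2-b^2}\,\xi,\qquad F_\theta(x)=\mathrm E[f(U_\theta^\top x)\mid\theta].$$
The gain from knowing $\theta$, and the information that one action reveals about it, are measured by
$$\Delta=\min_{|s|\le1}\mathrm Ef(bs)-\mathrm Ef(bs_0+ar_0),\qquad\rho=\sup_{x\in\mathbb B}\mathrm{Var}_\theta F_\theta(x).$$

**Lemma 3.** *If $\Delta>0$, there is $c>0$ such that expected regret $\Delta T/2$ can be forced*

- *(a) by an oblivious adversary if $T\rho\le c$;*
- *(b) by an oblivious adversary if $T\le cd^2$;*
- *(c) by an adaptive adversary if $T\rho\le cd$.*

**Lemma 4.** *Let $k\ge2$. If $P_{k-1}-f(0)$ is odd and $P_{k-1}\not\le f$, some instance has $\Delta>0$ and $\rho=O(d^{-k})$. If moreover $f=P_{k-1}$ near $0$, then $\rho\le e^{-\Omega(d)}$.*

**Lemma 5.** *If $P_1\le f$ and $f$ is not convex, some instance has $\Delta>0$ and $\rho=O(d^{-2})$.*

If $3\le k\le\kappa$, the definition of $\kappa$ gives the hypotheses of Lemma 4. If $k=2$ and $f$ is non-convex, Lemma 4 or Lemma 5 applies. In both cases, parts (a) and (c) of Lemma 3 prove claims 1 and 2.

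If $f$ is convex, then $k=2$. Take $b=0$, $(s_0,r_0)=(0,1)$ and a constant $a$ with $f(a)<f(0)$, and use part (b).

Claim 3 follows from Lemma 4 with $k=2$ and part (a). $\square$

### Proof of Lemma 3

The adversary first draws $\theta$. In round $t$ it selects a point $\theta'_t$ of the same cube and draws $u_t$ as a fresh copy of $U_{\theta'_t}$. The feedback is $c_t\in\{\pm1\}$ with mean $f(u_t^\top x_t)$. Comparing with the action $s_0e_0+r_0\theta$, and using the Lipschitz property and $\mathrm E|\xi^\top x|\le n^{-1/2}$, we get
$$\mathrm E[\text{regret}]\ge\sum_t\Big(\Delta-L\,\mathrm E|x_t^\top\theta'_t|-L\,\mathrm E(1-\theta^\top\theta'_t)-Ln^{-1/2}\Big).\tag{9}$$
It suffices to make the two expectations on the right small.

Let $\mathcal H_t=(x_s,c_s)_{s\le t}$. We use that the KL divergence between random signs with means $\mu,\mu'\in[-\frac12,\frac12]$ is at most $2(\mu-\mu')^2$.

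(a) Take $\theta'_t=\theta$, and let $\mathbb P_\theta$ be the law of $\mathcal H_T$. Let $\mathbb P_0$ be its law when the feedback at $x$ has mean $\bar F(x)=\mathrm E_\theta F_\theta(x)$. The chain rule gives $\mathrm E_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le2T\rho$. By Pinsker's inequality,
$$\mathrm E|x_t^\top\theta|\le n^{-1/2}+\sqrt{T\rho}.$$

(b) Use the same adversary. Let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. This flip changes $F_\theta(x)$ by at most $2L|x_i|/\sqrt n$. By independence of the coordinates and convexity of KL, the mutual information satisfies
$$I(\theta;\mathcal H_T)\le\sum_iI(\theta_i;\mathcal H_T\mid\theta_{-i})\le\sum_i\mathrm E\,\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^{(i)}})\le\frac{8L^2T}n.$$
For fixed $x\in\mathbb B$ we have $\mathrm Ee^{\lambda|x^\top\theta|}\le2e^{\lambda^2/(2n)}$. The Donsker–Varadhan inequality, optimized over $\lambda>0$, therefore gives
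$$\mathrm E|x_t^\top\theta|\le\sqrt{2(8L^2T/n+\log2)/n}.$$

(c) The adversary now perturbs $\theta$ so as to erase what the learner knows. We use the inequality of Marton (1986): any distribution $\mu$ on the $n$-cube can be coupled with the uniform distribution $\mu_0$ so that the expected Hamming distance is at most $\sqrt{n\,\mathrm{KL}(\mu\|\mu_0)/2}$.

Recursively, let $\mu_t$ be the posterior of $\theta$ given $\mathcal H_{t-1}$. Take such a coupling of $\mu_t$ with $\mu_0$. Using fresh randomness, draw $\theta'_t$ from the law of its second component given that the first equals $\theta$. Then $\theta'_t$ is exactly uniform given $\mathcal H_{t-1}$. Moreover, $x_t$ is independent of $(\theta,\theta'_t)$ given $\mathcal H_{t-1}$. Hence $\mathrm E|x_t^\top\theta'_t|\le n^{-1/2}$.

Given $\mathcal H_{t-1}$ and $x_t$, the feedback depends on $\theta$ only through $\theta'_t$. Therefore
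$$I(\theta;x_t,c_t\mid\mathcal H_{t-1})\le I(\theta'_t;c_t\mid\mathcal H_{t-1},x_t)\le2\,\mathrm E\big(F_{\theta'_t}(x_t)-\bar F(x_t)\big)^2\le2\rho.$$
Summing over rounds gives $\mathrm E\,\mathrm{KL}(\mu_t\|\mu_0)=I(\theta;\mathcal H_{t-1})\le2T\rho$. Since $1-\theta^\top\theta'_t$ is $2/n$ times the Hamming distance, Jensen's inequality yields
$$\mathrm E(1-\theta^\top\theta'_t)\le2\sqrt{T\rho/n}.$$

In each case, (9) is at least $\Delta T/2$ when $c$ is small and $d$ is large. $\square$

### Proof of Lemma 4

Let $\mathbf m(a)$ be the vector of the odd powers $a^j$ with $j<k$. Define
$$\varphi(\mu)=\min\{\mathrm Ef(a):\mathrm E\,\mathbf m(a)=\mu\},$$
where the minimum is over random variables $a\in[-1,1]$. This function is convex and its domain is symmetric about $0$, so it has a subgradient at $0$.

Suppose that $\varphi(0)\ge f(0)$. Then $f(z)\ge\varphi(\mathbf m(z))\ge f(0)+p(z)$ for an odd polynomial $p$ of degree below $k$. The nonnegative function $f-f(0)-p$ has the odd Taylor polynomial $P_{k-1}-f(0)-p$. This polynomial must vanish, since otherwise the function would change sign at $0$. Hence $P_{k-1}\le f$, a contradiction.

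So some $a$ has vanishing odd moments below $k$ and $\mathrm Ef(a)<f(0)$. Taking $b=0$ and $(s_0,r_0)=(0,1)$ gives $\Delta>0$.

Let $Z=a\theta^\top x+\sqrt{1-a^2}\,\xi^\top x$, and expand $\mathrm E[Z^j\mid\theta]$ for odd $j<k$. Terms with an odd power of $\xi^\top x$ vanish by symmetry. Every other term contains the factor $\mathrm E[a^{j-2l}(1-a^2)^l]=0$. Hence $\mathrm E[P_{k-1}(Z)\mid\theta]=f(0)$, and
$$\mathrm{Var}_\theta F_\theta(x)\le\mathrm E\big(f(Z)-P_{k-1}(Z)\big)^2.$$

Given $a$, the variable $Z$ is a Rademacher sum of variance at most $1/n$, so $\Pr(|Z|>r)\le2e^{-nr^2/2}$. Since $|f(z)-P_{k-1}(z)|\le C|z|^k$ on $[-1,1]$, we get $\rho=O(d^{-k})$. If $f=P_{k-1}$ on $[-r,r]$, we get $\rho=O(e^{-nr^2/2})$. $\square$

### Proof of Lemma 5

We first construct a one-dimensional mixture whose minimizer puts one of the losses at a point of negative curvature. We then attach the hidden direction to that loss.

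*Locating the curvature.* Take $\tau$ so small that $\tilde f$ is not convex on $[-1,1]$, and choose $z_0\in(-1,1)$ with $\tilde f''(z_0)<0$. The function $\tilde f$ lies above its tangent at $0$. The inequality is strict at $z_0$, since otherwise the difference would have a local minimum there with negative second derivative. Thus $z_0\ne0$, and the continuous function
$$w(s)=\frac{\tilde f(s)+\tilde f(-s)-2f(0)}{s^2}$$
is nonnegative on $[-1,1]$ and positive at $|z_0|$.

Choose $s_0\in(|z_0|,1)$ with $w(s_0)>0$. Put $b_0=z_0/s_0$ and $a_0=\sqrt{1-b_0^2}>0$. For small $r_0>0$ we have $s_0^2+r_0^2\le1$ and
$$3\Delta_0:=\tilde f(z_0)-\tfrac12\big(\tilde f(z_0+a_0r_0)+\tilde f(z_0-a_0r_0)\big)>0.$$

*Placing the minimizer at $s_0$.* Let $\mathcal C$ be the closed convex cone in $C[-1,1]$ generated by all constants and the functions $s\mapsto f(bs)$ with $|b|\le1$. It contains each $\tilde f(b\,\cdot)$.

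Since $P_1\le f$ and $\min f<f(0)$, we have $f'(0)\ne0$. As $b\downarrow0$, the functions $(f(\pm bs)-f(0))/b$ tend uniformly to $\pm f'(0)s$. So $\mathcal C$ contains all affine functions. It also contains
$$B(s)=\int_0^1\frac{1-t}{t^2}\big(\tilde f(ts)+\tilde f(-ts)-2f(0)\big)\,dt=s^2\int_0^1(1-t)w(ts)\,dt,$$
and $B''=w$. Thus $B$ is convex with $B''(s_0)>0$. Subtracting its tangent at $s_0$ gives $B_0\in\mathcal C$ with $B_0(s_0)=0$ and $B_0(s)\ge c(s-s_0)^2$ on $[-1,1]$, for some $c>0$.

For a large constant $C$, the function $D(s)=CB_0(s)-b_0\tilde f'(z_0)(s-s_0)$ therefore satisfies
$$D\in\mathcal C,\qquad D(s_0)=0,\qquad D(s)+\tilde f(b_0s)\ge\tilde f(z_0)\quad(|s|\le1).$$

*The instance.* Approximate $D$ uniformly within $\Delta_0$ by a finite sum $\sum_{i\ge1}\omega_if(b_is)-\omega_0$, where $\omega_i\ge0$ for $i\ge1$. Put $S=1+\sum_{i\ge1}\omega_i$. Let $(a,b)=(0,b_i)$ with probability $\omega_i/S$. With probability $1/S$, let $(a,b)=\beta(\pm a_0,b_0)$ with a fair sign. Then
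$$S\,\mathrm Ef(bs)\ge\omega_0+\tilde f(z_0)-\Delta_0,\qquad S\,\mathrm Ef(bs_0+ar_0)\le\omega_0+\tilde f(z_0)-2\Delta_0.$$
Hence $\Delta\ge\Delta_0/S>0$.

With $z=b_0e_0^\top x$, the only part of $F_\theta(x)$ that depends on $\theta$ is
$$\frac1{2S}\sum_\pm\mathrm E_\xi\Psi(z\pm a_0\theta^\top x,\ \xi^\top x).$$
For $|z|,|s|,|\zeta|\le1$, we have
$$|\Psi(z+s,\zeta)+\Psi(z-s,\zeta)-2\Psi(z,\zeta)|\le C'(s^2+\zeta^2).$$
For small $|\zeta|$ this follows from Proposition 1, and otherwise from the boundedness of $\Psi$. So $F_\theta(x)$ is within $O((\theta^\top x)^2+1/n)$ of a quantity that does not depend on $\theta$. Since $\mathrm E(\theta^\top x)^4\le3/n^2$, we get $\rho=O(d^{-2})$. $\square$

### Proof of Proposition 1

Let $\phi$ be the density of $\beta$. Near $(0,0)$, the argument of $f$ stays where $f$ is smooth, so we may differentiate under the expectation.

Near $(z,0)$ with $z\ne0$, the map $\beta\mapsto\omega=\beta z+\sqrt{1-\beta^2}\,\zeta$ has nonzero derivative on an open interval containing the support of $\phi$. Changing variables writes $\Psi$ as the integral of $f(\omega)$ against a kernel that is smooth in $(\omega,z,\zeta)$ and compactly supported in $\omega$. So $\Psi$ is smooth there too.

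The derivatives of $\tilde f$ are bounded because $\tilde f$ is constant on $z\ge2$ and on $z\le-2$. The approximation bound follows from $|1-\beta|\le2\tau$. Finally, the Taylor polynomial of $\tilde f$ is $\mathrm EP_k(\beta z)$, and averaging preserves inequalities and convexity. $\square$

### Proof of Proposition 2

If $f$ is convex, take $\psi=f'(b)a$.

Under (C), we have $L|a|\le\epsilon+L^k\epsilon^{1-k}a^k$. So we may take $\psi=-L^k\epsilon^{1-k}a^k$, which is a multiple of $f^{(k)}(0)a^k$.

In the remaining case (S) holds, and $P_k-f(0)$ is odd by the minimality of $\kappa$. Let $R=f-P_k\ge0$, with Lipschitz constant $L'$ on $[-1,1]$. For $|b|\le1$, Taylor's formula gives
$$w(b):=\int_{-1}^1(1-|s|)f''(sb)\,ds=\frac{R(b)+R(-b)}{b^2}\ge R(b),$$
where the case $b=0$ follows by continuity. We claim that
$$R(b+a)\ge R(b)-\epsilon/2-(2L'/\epsilon)^2w(b)a^2.$$
If $L'|a|\le\epsilon/2$, this follows from the Lipschitz property. Otherwise the right side is negative. Hence (1) holds with error $\epsilon/2$ when $\psi$ is replaced by
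$$\sum_{j=1}^k\sum_{i=0}^{k-j}\frac{f^{(i+j)}(0)\,b^i}{i!\,j!}\,a^j-(2L'/\epsilon)^2w(b)a^2,$$
because the double sum equals $P_k(b+a)-P_k(b)$.

Now $f^{(i+j)}(0)b^i$ is the $i$-th derivative of $s\mapsto f^{(j)}(sb)$ at $s=0$. It is therefore a limit of finite differences in $s$, uniformly in $b$. Likewise, $w$ is a uniform limit of Riemann sums. Sufficiently fine approximations have the form required of $\psi$ and add error at most $\epsilon/2$. $\square$

### Proof of Theorem 4

Smooth every $f_t$ with the same $\beta$. For $|z|\le r$ and $j\le k+1$, we have $\tilde f_t^{(j)}(z)=\mathrm E[\beta^jf_t^{(j)}(\beta z)]$. For $|z|\ge r$, we have $\tilde f_t(z)=\int f_t(\omega)\phi(\omega/z)|z|^{-1}d\omega$. Thus the first $k+1$ derivatives of $\tilde f_t$ are bounded uniformly in $t$.

The numbers $\tilde f_t^{(k)}(0)$ share a sign and have absolute value at least $2^{-k}\gamma$. So (1) holds for all $\tilde f_t$ with the same single triple $(\mp2^kL^k\epsilon^{1-k}/\gamma,\ k,\ 0)$. The algorithms use the link only through this triple and the derivative bounds. The proofs of Theorems 1 and 2 therefore apply with $\tilde f_t$ in round $t$, including in the definition of $W_{J,y,j}$. $\square$

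### Proof of Proposition 3

Draw $\theta$ uniformly from the unit sphere. Let $U=\pm\theta$, with a fair sign, with probability $1/d$. Otherwise let $U$ be uniform on the unit sphere of $\theta^\perp$. Given $\theta$, the targets are independent copies of $U$, and the feedback is a random sign. Write $F_\theta(x)=\mathrm E[f(U^\top x)\mid\theta]$. Then $F_\theta(\theta)=\frac14-\frac1{16d}$.

Given $\theta$, the vector $U$ has mean $0$ and covariance $I_d/d$. So $(1-U^\top x)^2/4$ has conditional mean $F_0(x)=(1+\|x\|^2/d)/4\ge1/4$. The link equals $(1-z)^2/4$ for $|z|\le1/5$, and differs from it by at most $1$ elsewhere. Since $U$ is marginally uniform on the sphere,
$$\mathrm E_\theta|F_\theta(x)-F_0(x)|\le\Pr(|U^\top x|>1/5)\le2e^{-d/50}.$$
Couple the game, round by round, with one whose feedback has mean $F_0$. The two histories differ with probability at most $Te^{-d/50}$. The learner's expected loss in each round is thus at least $\frac14-(T+2)e^{-d/50}$, which exceeds $\frac14-\frac1{32d}$ for large $d$. $\square$

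## Conclusion and Future Work

For Lipschitz ridge losses that are smooth near the origin, one integer determines how the learning time grows with the dimension. Polynomial growth at every accuracy is possible exactly when the link has a nonzero even derivative at $0$ or lies above one of its Taylor polynomials. No restriction on the variation of the targets is needed. Within this class, convexity is exactly the property that prevents an adaptive adversary from raising the exponent by one.

Several questions remain. Links with a kink exactly at $0$ are not covered. The optimal dependence on $\epsilon$ is open, as is the need for the factor $d^{o(1)}$ in Theorem 2. Finally, Algorithm 1 takes time exponential in $d$, and we do not know whether the rate $d^{\kappa+1}$ can always be attained in polynomial time.
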